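\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{example}{Example}

\newcommand{\Links}{\mathcal{L}}
\newcommand{\Dom}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fF}{f^{\textnormal{F}}}
\newcommand{\fNF}{f^{\textnormal{NF}}}

\title{A Short Proof that Partial First-In-First-Out Traffic Flow Models on Closed or Rectangular Domains Are Mixed Monotone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Where a road divides, a queue on one branch can delay vehicles bound for another. Coogan, Arcak, and Kurzhanskiy proved that traffic models in which this first-in-first-out (FIFO) effect acts on part of the flow are mixed monotone. In this paper, we prove their theorem with one formula and one inequality. The same scalar correction, which depends only on total densities, is added to every component of the dynamics. The proof requires locally Lipschitz flows on a closed, possibly unbounded, set of nonnegative densities. It uses no case analysis, no optimization, and no uniform bound on the Jacobian. A variant covers products of intervals that are not closed.
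\end{abstract}

\section{Introduction}

A diverging junction has the \emph{first-in-first-out (FIFO)} property when vehicles waiting for a congested branch hold up those headed for other branches. In a \emph{partial FIFO} model, only a portion of the traffic is held up in this way.

Without the FIFO effect, standard traffic models are \emph{monotone}: ordered initial states give ordered trajectories \cite{LCS}. With it, this order is generally lost. The dynamics may still be \emph{mixed monotone}, meaning that the vector field is the diagonal restriction of a \emph{decomposition function} that separates increasing from decreasing effects \cite{GH,Smith}. Coogan, Arcak, and Kurzhanskiy established mixed monotonicity for a general partial FIFO model \cite[Theorem 1]{CAK}. For each link, they splice two states together along the adjacent links. They then check inflows and outflows case by case, using nine conditions on the derivatives of the flows.

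Two general constructions avoid the network structure. The first adds a linear term that outweighs derivatives of the wrong sign. Zlobec \cite{Zlobec} uses this device for Lipschitz functions on compact convex sets, and Yang, Mickelin, and Ozay \cite[Theorem 2]{YMO} use it to build decomposition functions; see also \cite{AC,KY}. The second minimizes or maximizes each component of the vector field over a box \cite{YO,ADC}. In this way, Abate, Dutreix, and Coogan \cite[Theorem 1]{ADC} treat every locally Lipschitz system on a possibly unbounded hyperrectangle. It is therefore known that regularity alone can yield mixed monotonicity.

However, the linear term requires a uniform bound, on at least one side, for each off-diagonal Jacobian entry. This settles the compact case, but the hypotheses of \cite{CAK} give no such bound when densities are unbounded (Example~\ref{ex:queue}). The construction in \cite{ADC} requires a separate proof that the optimal value is locally Lipschitz. It is also defined only for ordered pairs of states, whereas \cite{CAK} asks for all pairs.

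Here, we prove the theorem for locally Lipschitz flows on any closed set of nonnegative densities, by letting the slope of the added term grow with the total density. The closest earlier work is \cite{YMO}, which contains both the linear term and, for functions of one variable, an integral correction derived from the Jordan decomposition \cite[Theorem 4]{YMO}. Our contribution is the observation that one integral, taken along the total density, serves all links and all coordinate directions at once. On a compact set the slope can be constant, which recovers the known linear argument.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:mm} contains the whole proof. Section~\ref{sec:examples} compares it with earlier arguments on examples, Section~\ref{sec:open} considers state spaces that are not closed, and Section~\ref{sec:conc} concludes.

\section{Network Flow Model}
\label{sec:model}

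We use the model of \cite{CAK}. Let $\Links$ be the set of links of a finite directed graph without self-loops, where link $\ell$ runs from junction $\tau(\ell)$ to junction $\sigma(\ell)$. A link $m$ is \emph{upstream} of $\ell$ if $\sigma(m)=\tau(\ell)$, and \emph{adjacent} to $\ell$ if $m\neq\ell$ and $\tau(m)=\tau(\ell)$.

The vector $x$ of link densities lies in a state space $\Dom\subseteq\R^{\Links}_{\geq0}$ with convex interior and obeys $\dot x=F(x)$, where
\begin{align}
\nonumber F_\ell(x)={}&\sum_{k\in\Links}f_{k\to\ell}(x)-\sum_{j\in\Links}f_{\ell\to j}(x)\\
\label{eq:model}&+f_{\to\ell}(x)-f_{\ell\to}(x).
\end{align}
The last two terms account for vehicles entering and leaving the network. The internal flow $f_{k\to\ell}$ vanishes unless $k$ is upstream of $\ell$, and it is the sum of a FIFO part $\fF_{k\to\ell}$ and a non-FIFO part $\fNF_{k\to\ell}$. Write $\partial_m=\partial/\partial x_m$.

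\begin{assum}[\cite{CAK}]
\label{assum:main}
Every flow $f_{k\to\ell}$, $f_{\to\ell}$, $f_{\ell\to}$ is locally Lipschitz on $\Dom$, and the following hold wherever the derivatives exist.

\smallskip
\noindent\textbf{External flows (A1), (A2):} If $m\neq\ell$, then
\[\partial_m f_{\to\ell}\geq0,\qquad \partial_m f_{\ell\to}\leq0.\]
\textbf{Local dependence (A3), (A4):} If $m$ is not incident to $\sigma(k)$, then
\[\partial_m\fNF_{k\to\ell}=0,\qquad \partial_m\fF_{k\to\ell}=0.\]
\textbf{Net flows (A5)--(A7):} If $m$ is upstream of $\ell$, then
\[\textstyle\partial_m\sum_j\fF_{j\to\ell}\geq0,\qquad \partial_m\sum_j\fNF_{j\to\ell}\geq0.\]
If $m\neq\ell$ is incident to $\sigma(\ell)$, then $\partial_m\sum_jf_{\ell\to j}\leq0$.

\smallskip
\noindent\textbf{Adjacent links (A8), (A9):} If $m$ is adjacent to $\ell$, then
\[\partial_m\fNF_{k\to\ell}\geq0,\qquad \partial_m\fF_{k\to\ell}\leq0.\]
\end{assum}

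The general model in \cite{CAK} restricts the densities only by $x\geq0$, and the one state space specified there is the box $\prod_\ell[0,\bar x_\ell]$ determined by the jam densities $\bar x_\ell$. The orthant and the box are both closed, so Theorem~\ref{thm:MM} below covers either reading. Some condition on $\Dom$ is necessary (Example~\ref{ex:domain}).

\section{Mixed Monotonicity from Total Density}
\label{sec:mm}

\begin{definition}[Mixed monotone \cite{CAK}]
\label{def:mm}
A \emph{decomposition function} for $\dot x=F(x)$ is a locally Lipschitz map $g:\Dom\times\Dom\to\R^{\Links}$ such that
\begin{enumerate}
\item $g(x,x)=F(x)$ for every $x\in\Dom$;
\item $\partial g_\ell/\partial x_m\geq0$ wherever it exists, for all $m\neq\ell$;
\item $\partial g_\ell/\partial y_m\leq0$ wherever it exists, for all $m,\ell$.
\end{enumerate}
The system is \emph{mixed monotone} if it has a decomposition function.
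\end{definition}

Let $\|x\|=\sum_\ell|x_\ell|$, which on $\Dom$ is the total density, and let $e_m$ be the $m$th unit vector. We use the elementary fact that a locally Lipschitz function is Lipschitz on each compact set.\footnote{Otherwise, take pairs of points whose difference quotients tend to infinity. The function is bounded, so the distances within the pairs tend to zero. Along a subsequence, both points converge to one limit, near which the function is not Lipschitz.}

\begin{thm}[{\cite[Theorem 1]{CAK}}]
\label{thm:MM}
Under Assumption~\ref{assum:main}, the dynamics \eqref{eq:model} on a closed state space $\Dom\subseteq\R^{\Links}_{\geq0}$ are mixed monotone.
\end{thm}

\begin{proof}
By \eqref{eq:model}, $F$ is locally Lipschitz. For $r\geq0$, let $L(r)\geq0$ be the least common Lipschitz constant of the $F_\ell$, with respect to $\|\cdot\|$, on the compact set $\{x\in\Dom:\|x\|\leq r+1\}$. Then $L$ is finite and nondecreasing. Put
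\begin{equation}
\label{eq:g}
g_\ell(x,y)=F_\ell(x)+\int_{\|y\|}^{\|x\|}L(r)\,dr.
\end{equation}
This function is locally Lipschitz because $L$ is locally bounded. Condition 1 is immediate, and condition 3 holds because $L\geq0$.

For condition 2, let $x$ and $x'=x+te_m$ lie in $\Dom$, with $0<t\leq1$. Then $\|x'\|=\|x\|+t\leq\|x\|+1$, so
\[
F_\ell(x)-F_\ell(x')\;\leq\;t\,L(\|x\|)\;\leq\;\int_{\|x\|}^{\|x'\|}L(r)\,dr.
\]
That is, $g_\ell(x,y)\leq g_\ell(x',y)$.
\end{proof}

The total density plays two roles in this proof. Its sublevel sets are compact, which makes $L$ finite, and it grows at unit rate in every coordinate, which lets one correction serve every direction. Any finite nondecreasing upper bound for $L$ works equally well. Conditions (A1)--(A9) are not used, and condition 2 holds for $m=\ell$ too.

The theorem asserts only that a decomposition function exists. In applications, one studies the \emph{embedding system} $\dot x=g(x,y)$, $\dot y=g(y,x)$, whose behavior depends on the choice of $g$. The choice made in \cite{CAK} can be written as
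\begin{equation}
\label{eq:cak}
F_\ell(x)+\sum_{k\in\Links}\Big(\fF_{k\to\ell}(z^\ell)-\fF_{k\to\ell}(x)\Big),
\end{equation}
where $z^\ell$ agrees with $y$ on the links adjacent to $\ell$ and with $x$ elsewhere. Conditions (A1)--(A9) are what permit this more selective correction, which \cite{CAK} goes on to use in a convergence example. We do not claim that \eqref{eq:g} can replace it for that purpose.

\section{Examples of Models Satisfying Assumption~\ref{assum:main}}
\label{sec:examples}

\begin{example}[Finite jam densities]
If $\Dom=\prod_\ell[0,\bar x_\ell]$, as in the supply and demand models of \cite{CAK}, then $L$ is bounded by a constant $C$. Using $C$ in \eqref{eq:g} gives
\[g_\ell(x,y)=F_\ell(x)+C\sum_{m\in\Links}(x_m-y_m),\]
which is a linear correction as in \cite{Zlobec,YMO}.
\end{example}

The remaining examples concern a single junction at which link 1 feeds links 2 and 3. All flows and flow parts that are not listed are zero, so (A1)--(A4) hold automatically. Conditions (A5)--(A9) hold provided that:
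\begin{itemize}
\item each flow part is nondecreasing in $x_1$;
\item the total outflow of link 1 is nonincreasing in $x_2$ and $x_3$;
\item the FIFO flow into either branch is nonincreasing, and the non-FIFO flow is nondecreasing, in the density of the other branch.
\end{itemize}
Write $w=x_1(1-x_2)$.

\begin{example}[An unbounded queue]
\label{ex:queue}
On $\Dom=[0,\infty)\times[0,1]^2$, let
\[\fF_{1\to2}=\fF_{1\to3}=w(1-x_3),\qquad \fNF_{1\to2}=wx_3^2.\]
The total outflow of link 1 is $w(1+(1-x_3)^2)$, and Assumption~\ref{assum:main} holds. The Jacobian entry $\partial_3F_2=w(2x_3-1)$ is unbounded both above and below, so neither \cite[Theorem 2]{YMO} nor \cite[Special Case 1]{AC} applies. On the other hand, every Jacobian entry has magnitude at most $2\max\{1,x_1\}$. Hence $L(r)\leq2(r+1)$, and using this bound in \eqref{eq:g} gives the decomposition function
\[g_\ell(x,y)=F_\ell(x)+(1+\|x\|)^2-(1+\|y\|)^2.\]
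\end{example}

\begin{example}[Flow parts that are not Lipschitz]
On $\Dom=[0,1]^3$, let
\[\fF_{1\to2}=w(1-\sqrt{x_3}),\qquad \fNF_{1\to2}=w\sqrt{x_3}.\]
Then $f_{1\to2}=w$, and Assumption~\ref{assum:main} holds. For $\ell=2$, expression \eqref{eq:cak} equals $w(1+\sqrt{x_3}-\sqrt{y_3})$, which is not locally Lipschitz. Thus the original proof tacitly uses regularity of the two flow parts separately. The proof in Section~\ref{sec:mm} needs only the stated regularity of their sum.
\end{example}

\section{State Spaces That Are Not Closed}
\label{sec:open}

The state spaces in \cite{CAK} are closed, but the spliced states $z^\ell$ in \eqref{eq:cak} make sense on any product of intervals. For completeness, we extend our argument to such products. We do not treat other sets that are not closed, and for some of them the conclusion fails.

\begin{example}[A convex domain with no decomposition function]
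\label{ex:domain}
At the junction of Section~\ref{sec:examples}, let
\[\Dom=\{x\in\R^3_{\geq0}:x_1<1+x_3\},\quad \fF_{1\to2}=\frac{x_1}{1+x_3-x_1}.\]
Assumption~\ref{assum:main} holds. Suppose that $g$ is a decomposition function, and let $u=(t,1,1)$ with $1\leq t<2$. Starting from $g_2(u,u)$, move the first argument to $(t,1,2)$ and then to $(2,1,2)$, and move the second to $(1,1,1)$. These coordinate segments lie in the interior of $\Dom$, so integrating conditions 2 and 3 gives
\[\frac{t}{2-t}=g_2(u,u)\leq g_2\big((2,1,2),(1,1,1)\big).\]
This is impossible as $t\to2$.
\end{example}

\begin{prop}
Under Assumption~\ref{assum:main}, the dynamics \eqref{eq:model} are mixed monotone whenever $\Dom=\prod_kI_k$ for intervals $I_k\subseteq[0,\infty)$, closed or not.
\end{prop}

\begin{proof}
Let $a_k\leq b_k$ be the endpoints of $I_k$. With $1/\infty=0$, put
\begin{align*}
p(x)&=\|x\|+\sum_{k:\,b_k\notin I_k}\frac{1}{b_k-x_k},\\
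q(x)&=-\|x\|+\sum_{k:\,a_k\notin I_k}\frac{1}{x_k-a_k}.
\end{align*}
For $r\in\R$, let $K_r=\{x\in\Dom:\max\{p(x),q(x)\}\leq r+1\}$. On $K_r$ we have $\|x\|\leq r+1$, and each fraction above is at most $2(r+1)$. Thus $K_r$ is bounded and stays away from the missing endpoints, so it is compact. Let $L(r)\geq 0$ be the least common Lipschitz constant of the $F_\ell$ on $K_r$, which is zero if $K_r$ is empty. Again $L$ is finite and nondecreasing. Define
\[
g_\ell(x,y)=F_\ell(x)+\int_{p(y)}^{p(x)}L(r)\,dr+\int_{q(x)}^{q(y)}L(r)\,dr.
\]
Since $p$ and $q$ are smooth on $\Dom$, with $\partial_mp\geq1$ and $\partial_mq\leq-1$, the map $g$ is locally Lipschitz and satisfies conditions 1 and 3.

To check condition 2 at $u\in\Dom$, set $R=\max\{p(u),q(u)\}-\frac12$. Let $x$ and $x'=x+te_m$, with $t>0$, be points of $\Dom$ sufficiently near $u$. Both lie in $K_R$, so $F_\ell(x)-F_\ell(x')\leq tL(R)$. Each of the intervals $[p(x),p(x')]$ and $[q(x'),q(x)]$ has length at least $t$, and at least one lies in $[R,\infty)$. Passing from $x$ to $x'$ therefore raises the sum of the two integrals by at least $tL(R)$. Hence $g_\ell(x,y)\leq g_\ell(x',y)$.
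\end{proof}

\section{Conclusions}
\label{sec:conc}

We have proved that partial FIFO models with locally Lipschitz flows on a closed set of nonnegative densities are mixed monotone, by adding one integral along the total density to the vector field. A variant with two integrals handles arbitrary products of density intervals. On these state spaces, the nine structural conditions of the model are not needed for the existence of a decomposition function. Their value lies in supplying one that is suited to further analysis.

\begin{thebibliography}{10}

\bibitem{LCS}
E.~Lovisari, G.~Como, and K.~Savla, ``Stability of monotone dynamical flow networks,'' in \emph{IEEE Conference on Decision and Control}, 2014.

\bibitem{GH}
J.-L. Gouz\'e and K.~P. Hadeler, ``Monotone flows and order intervals,'' \emph{Nonlinear World}, vol.~1, pp.~23--34, 1994.

\bibitem{Smith}
H.~L. Smith, ``Global stability for mixed monotone systems,'' \emph{Journal of Difference Equations and Applications}, vol.~14, pp.~1159--1164, 2008.

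\bibitem{CAK}
S.~Coogan, M.~Arcak, and A.~A. Kurzhanskiy, ``Mixed monotonicity of partial first-in-first-out traffic flow models,'' in \emph{IEEE Conference on Decision and Control}, pp.~7611--7616, 2016. arXiv:1511.05081.

\bibitem{Zlobec}
S.~Zlobec, ``On two simple decompositions of Lipschitz functions,'' \emph{Optimization}, vol.~57, 2008.

\bibitem{YMO}
L.~Yang, O.~Mickelin, and N.~Ozay, ``On sufficient conditions for mixed monotonicity,'' \emph{IEEE Transactions on Automatic Control}, vol.~64, pp.~5080--5085, 2019. Theorem numbers follow arXiv:1803.04528.

\bibitem{AC}
M.~Abate and S.~Coogan, ``Computing robustly forward invariant sets for mixed-monotone systems,'' arXiv:2003.05912, 2020.

\bibitem{KY}
M.~Khajenejad and S.~Z. Yong, ``Tight remainder-form decomposition functions with applications to constrained reachability and guaranteed state estimation,'' arXiv:2103.08638, 2021.

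\bibitem{YO}
L.~Yang and N.~Ozay, ``Tight decomposition functions for mixed monotonicity,'' in \emph{IEEE Conference on Decision and Control}, pp.~5318--5322, 2019.

\bibitem{ADC}
M.~Abate, M.~Dutreix, and S.~Coogan, ``Tight decomposition functions for continuous-time mixed-monotone systems with disturbances,'' arXiv:2003.07975, 2020.

\end{thebibliography}

\end{document}
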